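# Limits of Closed-form Efficiency for the Evaluation of Active Feature Acquisition Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

An active feature acquisition (AFA) agent decides which costly tests to order, and its performance must be estimated from incomplete records. Von Kleist et al. proposed a semi-offline double reinforcement learning (DRL) estimator for this task. They noted, without proof, that the efficient influence function has no closed form. We prove this statement and determine how much a closed form can improve on their estimator. By a closed form we mean a formula built from the cost and the policies by pointwise operations and conditional expectations. Its depth is the number of nested conditional expectations.

For two tests, the best efficiency that depth $D$ can guarantee is exactly $\tanh^2(\tau+D\beta)$, with explicit $\tau$ and $\beta$. For acquisitions that do not depend on feature values, an efficient closed form exists for all agents if and only if the acquisition patterns form a tree. For $T$ time steps, we give a design in which DRL guarantees efficiency $4p/(1+p)^2$, where $p$ is the recording probability of the agent's test. No formula of depth $o(2^{T/2}/T)$ guarantees asymptotically more, whereas depth much larger than $2^{T/2}$ gives nearly full efficiency. Finally, it is PSPACE-hard to decide whether DRL is almost efficient or exponentially inefficient.

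## 1 Introduction

An AFA agent orders different tests than the doctors who produced the available records. Estimating its expected cost from those records is called active feature acquisition performance evaluation (AFAPE). Von Kleist et al. [1] study AFAPE when tests have no direct effect (NDE) and acquisitions have no unobserved confounding (NUC). Their semi-offline DRL estimator is explicit and doubly robust, but it is not efficient.

They explain this gap by the absence of a closed-form efficient influence function and by the cost of iterative methods. The same explanation is common in work on non-monotone missing data. It leaves open whether a better formula has been overlooked, and whether a few more regressions would recover most of the lost efficiency.

### 1.1 Two-test Diagnosis Example

Suppose that doctors order a troponin test and an echocardiogram independently, each for 20% of patients. The agent orders only the troponin test, and no echocardiogram precedes it. DRL then ignores the echocardiograms, although they may be informative. Its efficiency can be as low as 55.6%.

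To use them, one can regress the cost on the echocardiogram, regress the result on troponin, and so on. We show that one, two and three nested regressions can guarantee 86.4%, 96.4% and 99.1% efficiency. These values cannot be improved, even by nonlinear transformations or by running many regressions in parallel.

### 1.2 Paper Goal

We ask how far the DRL estimator can be improved when the acquisition probabilities are known and every regression is computed exactly. The limits we find are therefore not caused by errors in nuisance estimation.

### 1.3 Paper Outline and Contributions

Section 2 reviews related methods, and Section 3 defines the problem. Section 4 gives a general construction and reduces lower bounds to linear algebra.

In Section 5, we solve the two-test problem exactly at every depth (Theorem 1). We deduce when an efficient closed form exists (Theorem 2).

In Section 6, we show that the picture changes over long horizons. For an agent that orders one final test, exponentially many nested regressions guarantee no more than the single regression in DRL (Theorem 3). We locate the depth at which this ends up to a factor $T$.

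In Section 7, we prove a hardness result that applies to all algorithms (Theorem 4). Sections 8 and 9 contain a discussion and a conclusion. The longer proofs are in the appendices.

## 2 Background and Related Methods

### 2.1 Active Feature Acquisition Performance Evaluation

The DRL estimator of [1] is obtained by projecting onto a tractable part of the augmentation space. Liu et al. [2] approximate the full projection for dynamic testing regimes, using large subspaces. Neither work bounds from below the effort that the full projection requires.

### 2.2 Semiparametric Theory for Missing Data

Robins et al. [3] express the efficient influence function through the inverse of an information operator. The inverse is explicit for monotone missingness and can otherwise be computed by successive approximation; see also [4]. Related equations arise when two marginal distributions are known [5].

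The closest work is that of Berrett [6]. He approximates the efficient influence function for general patterns by iterated regression, and gives finite expressions for monotone patterns and for independent features. These are achievability results. To our knowledge, neither the impossibility of a finite expression nor the optimal efficiency at a given depth has been established.

### 2.3 Lower Bounds for Iterative Methods

Chebyshev acceleration [7] is a standard way to invert an operator. Nemirovsky [8] proved matching lower bounds for linear equations through Krylov spaces and polynomial alternation. We borrow that strategy, but we must allow nonlinear operations and separate access to every regression. Over long horizons, this leads to rational functions instead of polynomials.

We also use standard facts about Gaussian spaces [9] and a classical weighted Chebyshev polynomial [10]. The derivative estimate in Appendix C is a simple form of Bernstein's inequality for rational functions [11]. Section 7 relies on a theorem of Cai and Furst [12], which builds on Barrington [13].

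## 3 Problem Definition

### 3.1 Feature Acquisition Process

Let $\mathcal N$ be a finite set of tests, each attached to one of $T$ time steps. Test $j$ has an underlying value $X_j$, which may be a vector, like the superfeatures of [1]. The baseline features and the label form the always observed variable $X_0$. The full data $X$ have law $P$. For $S\subseteq\mathcal N$, we write $X_S$ for $X_0$ together with the tests in $S$.

The process is described by three known functions:

- **Retrospective policy:** the doctor acquires the set $A$ with probability $\pi(A\mid X)$. The record is $O=(A,X_A)$.
- **AFA policy:** the agent acquires the set $S$ with probability $\mu(S\mid X)$, which depends only on $X_S$.
- **Cost:** after acquiring $S$, the classifier incurs a finite-valued cost $c_S(X_S)$.

The target is $J=\mathbb E[f(X)]$, where $f=\sum_S\mu(S\mid X)c_S$. A *pattern* is a set that the doctor acquires with positive probability. We say that $P$ has *full support* if it is equivalent to the product of its marginals.

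### 3.2 Assumptions

**Assumption 1 (Semi-offline setting).** There is no measurement noise and no interference, and consistency, NDE and NUC hold as in [1]. In particular, $\pi(A\mid X)$ depends only on $X_A$. Every set that the agent can acquire is contained in a pattern.

**Assumption 2 (Feature-independent acquisition).** The probability $\pi(A\mid X)=\pi(A)$ does not depend on $X$.

Assumption 1 holds throughout. Assumption 2 still allows acquisitions to depend on earlier acquisition decisions. Our impossibility results hold already in this special case.

### 3.3 Influence Functions

A square-integrable function $h(O)=h_A(X_A)$ is *valid* if $\mathbb E[h\mid X]=f$. The functions $h-J$ are the influence functions for known $\pi$, and they form the space $\Lambda_{IPW}$ of [1]. The efficiency bound is

$$V^*=\inf\{\operatorname{Var}h: h\text{ valid}\},$$

and the *efficiency* of $h$ is $V^*/\operatorname{Var}h$. Treating $\pi$ as unknown removes some influence functions but leaves the efficiency bound unchanged [4]. Our impossibility results therefore cover that case too.

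**Lemma 1** (Projection identities). *Let $g(X)$ be square integrable.*

1. *$V^*\operatorname{Var}(\mathbb E[g\mid O])\ge\operatorname{Cov}(f,g)^2$.*
2. *If $h^*=\mathbb E[g\mid O]$ is valid, then $\operatorname{Var}h=\operatorname{Var}h^*+\mathbb E(h-h^*)^2$ for every valid $h$.*

*Proof.* For valid $h$, we have $\operatorname{Cov}(f,g)=\operatorname{Cov}(h,g)=\operatorname{Cov}(h,\mathbb E[g\mid O])$. Cauchy–Schwarz gives the first claim. The second follows from $\mathbb E[h^*(h-h^*)]=\mathbb E[g(h-h^*)]=0$. ∎

### 3.4 Problem Definition: Closed-form Efficiency

**Definition 1** (Regression formula). *Expressions* are built from constants and the known functions $\pi(A\mid X)$, $\mu(S\mid X)$ and $c_S$ by finitely many operations of three kinds:

1. applying any measurable function to finitely many expressions;
2. taking an expectation, either unconditionally or given components of $X_0$;
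3. taking a conditional expectation under $P$ given any set of tests and components of $X_0$.

The *depth* is the largest number of nested operations of the third kind. A *regression formula* assigns an expression $h_A$ to each pattern. It must give a valid function for every finite-valued cost and every law with full support, on any feature spaces.

DRL is a regression formula. So are the efficient influence function for monotone missingness and every finite truncation of successive approximation with a complete-case correction. The definition limits neither the size of a formula nor the regularity of its pointwise operations. Feature values enter only through the known functions and through conditioning.

**Definition 2** (Guaranteed efficiency). For fixed policies, let

$$e_D=\sup_{\text{formulas of depth}\le D}\ \ \inf_{P,\,c}\ \frac{V^*}{\operatorname{Var}h}.$$

The infimum is over laws with full support and finite-valued costs with $\operatorname{Var}f>0$.

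## 4 General Bounds

### 4.1 Achievability

*Assumptions in this section: Assumption 1.*

We first apply Chebyshev acceleration to the iteration of [3].

**Proposition 1** (Accelerated successive approximation). *If $\pi(\mathcal N\mid X)\ge\sigma$ for some $\sigma\in(0,1)$, then*

$$e_D\ge\tanh^2\big((2D+1)\operatorname{artanh}\sqrt\sigma\big).$$

*Proof.* The operator $mg=\sum_A\pi(A\mid X)\mathbb E[g\mid X_A]$ equals $\mathbb E[\mathbb E[g\mid O]\mid X]$. It is self-adjoint with spectrum in $[\sigma,1]$. Put $\tilde f=f-J$ and $g^*=m^{-1}\tilde f$. By Lemma 1, $J+\mathbb E[g^*\mid O]$ is efficient and $V^*=\langle\tilde f,m^{-1}\tilde f\rangle$.

For a polynomial $R$ of degree $D$ with $R(0)=1$, let $g=(1-R(m))m^{-1}\tilde f$ and

$$h=J+\mathbb E[g\mid X_A]+\frac{\mathbb I(A=\mathcal N)}{\pi(\mathcal N\mid X)}(\tilde f-mg).$$

This is valid and has depth at most $D$. With $d=g-g^*$, Lemma 1 gives

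$$\operatorname{Var}h-V^*=\mathbb E\frac{(md)^2}{\pi(\mathcal N\mid X)}-\langle d,md\rangle\le V^*\max_{\lambda\in[\sigma,1]}\frac{\lambda-\sigma}{\sigma}R(\lambda)^2.$$

Take $R(\lambda)$ proportional to $T_{2D+1}(x)/x$, where $x^2=(\lambda-\sigma)/(1-\sigma)$ and $T_n$ is the Chebyshev polynomial. The maximum is then $\sinh^{-2}((2D+1)\operatorname{artanh}\sqrt\sigma)$. ∎

### 4.2 Problem Reformulation for Gaussian Features

*Assumptions in this section: Assumptions 1 and 2.*

Let $X_0$ be constant and let the tests be centered, jointly Gaussian and nondegenerate. Let $H_S$ be the linear span of the coordinates of the tests in $S$, with orthogonal projection $\Pi_S$. Suppose that the agent always orders test $j$ and no other.

For nonzero $f\in H_{\{j\}}$, define

$$L_D=\operatorname{span}\{\Pi_{S_1}\cdots\Pi_{S_k}f:\ 0\le k\le D,\ S_i\subseteq\mathcal N\},$$

$$V_D=\inf\Big\{\sum_A\pi(A)\|F_A\|^2:\ F_A\in L_D\cap H_A,\ \sum_A\pi(A)F_A=f\Big\}.$$

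We write $V^*(f)$ for the efficiency bound with this unbounded cost.

**Lemma 2** (Nonlinear operations do not help). *$e_D\le V^*(f)/V_D$.*

*Proof.* Use as the cost a finite-valued function $f_\eta$ of $f$ with $\|f_\eta-f\|\le\eta$. Every known function is then a constant or $f_\eta$.

We claim that each expression of depth at most $k$ is a function of the variables in $L_k$. The first two operations preserve this property. For the third, write each $\ell\in L_k$ as $\Pi_S\ell+(\ell-\Pi_S\ell)$. The second terms are jointly independent of $X_S$. The conditional expectation is thus a function of $\Pi_SL_k\subseteq L_{k+1}$, which proves the claim.

Let $h$ have depth at most $D$, and let $F_A$ be the orthogonal projection of $h_A$ onto $H_{\mathcal N}$. A Gaussian variable orthogonal to $L_D$, or to $H_A$, is independent of $h_A$. Hence $F_A\in L_D\cap H_A$. For the same reason, $f_\eta$ projects to $\theta_\eta f$, where $\theta_\eta\to1$ as $\eta\to0$.

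Projecting the validity equation gives $\sum_A\pi(A)F_A=\theta_\eta f$. Therefore

$$\operatorname{Var}h\ge\sum_A\pi(A)\|F_A\|^2\ge\theta_\eta^2V_D.$$

Inverse probability weighting of $f_\eta-f$ shows that $\sqrt{V^*(f_\eta)}\le\sqrt{V^*(f)}+\eta/\sqrt{\Pr(j\in A)}$. Let $\eta\to0$. ∎

## 5 Two Tests and the Existence of Closed Forms

*Assumptions in this section: Assumptions 1 and 2.*

### 5.1 The Optimal Formula at Every Depth

Consider two tests. Let $q_i$ be the probability that only test $i$ is acquired, and let $\sigma$ be the probability that both are. Put $s_i=q_i+\sigma$ and $s=q_1+q_2+\sigma$. The tests *cross* if $q_1,q_2,\sigma>0$.

**Theorem 1** (Exact guaranteed efficiency). *Suppose that there are two tests, that they cross, and that the agent always orders test 1 only. For every $D\ge0$,*

$$e_D=\tanh^2(\tau+D\beta),\qquad \tanh\tau=\sqrt{\frac{s_1}{s}},\qquad\tanh\beta=\sqrt{\frac{\sigma s}{s_1s_2}}.$$

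*This value is attained by an explicit formula that is linear in the cost.*

The proof is in Appendix A. Since $s_1s_2-\sigma s=q_1q_2>0$, both parameters are finite. Thus $e_D<1$ at every depth.

**Remark 1** (Position of DRL). If test 2 does not precede test 1, the optimal formula at depth zero is DRL with the truncated weights of [1] and the label included in its $Q$-function. Every further level of regression strictly improves the guarantee.

**Remark 2** (Sharpness of Proposition 1). If $q_1=q_2=(1-\sigma)/2$, then $\beta=2\operatorname{artanh}\sqrt\sigma$. The coefficient of $D$ in Proposition 1 is therefore the best possible in terms of $\sigma$.

### 5.2 When a Closed Form Exists

With more tests, we define crossing through the marginal acquisition law of each pair.

**Theorem 2** (Closed-form dichotomy). *The following are equivalent for a retrospective policy $\pi$:*

1. *Every agent has a regression formula that is efficient for every finite-valued cost and every law with full support.*
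2. *No two tests cross.*

*When these conditions hold, depth one suffices.*

The proof is in Appendix B. Without crossing, the patterns are paths from the root of a tree. If complete cases also occur, the tree is a single path. Hence, among policies with complete cases, monotone missingness is exactly the condition for a closed form.

## 6 Long Horizons

*Assumptions in this section: Assumptions 1 and 2.*

For two tests, each level of regression helps. We now show that this can fail for exponentially many levels.

There is one test per time step. The doctor acquires each of the first $T-1$ tests with probability $1/2$ and the last with probability $p$, all independently. The agent orders only the last test. The DRL estimator of [1], with truncated weights and the label in its $Q$-function, averages

$$h_{DRL}=Q+\frac{\mathbb I(T\in A)}{p}(f-Q),\qquad Q=\mathbb E[f\mid X_{A\setminus\{T\}}].$$

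This formula has depth one.

**Theorem 3** (Optimality of DRL up to exponential depth). *Fix $p\in(0,1)$.*

1. *For every $T$, law and cost, DRL has efficiency at least $4p/(1+p)^2$.*
2. *If $T\to\infty$ and $1\le D=o(2^{T/2}/T)$, then $e_D\to4p/(1+p)^2$.*
3. *If $D/2^{T/2}\to\infty$, then $e_D\to1$.*

*Proof of parts 1 and 3.* Normalize $\operatorname{Var}f=1$ and put $z=(1-p)\mathbb E(f-Q)^2$. Then

$$\operatorname{Var}h_{DRL}=1+z/p,\qquad\operatorname{Var}(\mathbb E[f\mid O])=1-z.$$

Lemma 1 with $g=f$ gives

$$\frac{\operatorname{Var}h_{DRL}}{V^*}\le(1+z/p)(1-z)\le\frac{(1+p)^2}{4p}.$$

Part 3 is Proposition 1 with $\sigma=p2^{-(T-1)}$. ∎

Part 2 is proved in Appendix C.

**Remark 3** (Size of the loss). For $p=0.05$, the guarantee is about 18%. For large $T$, every formula below the stated depth can thus have more than five times the efficient variance. This happens although every acquisition probability is bounded away from zero and one, and the DRL weights never exceed 20.

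## 7 Computational View

*Assumptions in this section: Assumptions 1 and 2.*

An algorithm may use information that Definition 1 excludes, such as densities or the encoding of feature values. The next result places no restriction on the method.

**Theorem 4** (Hardness of assessing DRL). *Let there be one test per step, each acquired independently with probability $1/2$. The input specifies an agent that orders a fixed initial sequence of tests, a circuit that samples $X$, and a circuit for a binary cost. It is PSPACE-hard to distinguish the following cases:*

- *DRL has efficiency at least $1-2^{-T/8}$.*
- *DRL has efficiency at most $2^{-T/8}$.*

*This holds even when the variance of DRL and all regressions $\mathbb E[f\mid X_S]$ are computable in polynomial time.*

Here DRL uses truncated weights and its exact $Q$-functions, and $P$ need not have full support. The proof is in Appendix D.

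## 8 Discussion and Future Work

Our results address three questions that arise when one tries to improve a semi-offline estimator.

*1) Is an exact formula available?* Under feature-independent acquisition, Theorem 2 reduces this question to a check on pairs of tests.

*Conclusion:* One crossing pair excludes an efficient regression formula for some agent.

*2) Are more regressions worthwhile?* For two tests, Theorem 1 gives their exact worst-case value. In the setting of Theorem 3, they add asymptotically nothing to the guarantee until the depth is exponential. They may still help for a particular law.

*Conclusion:* In that setting, a shallow formula needs assumptions on the feature law to guarantee more than DRL.

*3) Which methods escape the bounds?* Theorems 1–3 do not cover methods that use densities or basis functions of raw feature values, such as sieve approximations. The dimension of the tests in our constructions also grows with $D$. Some growth is necessary, since a fixed finite feature space leads to a finite linear system. Theorem 4 shows that finding the efficiency bound is hard even with a full description of the law.

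*Conclusion:* Such methods may succeed in structured models, but no polynomial-time method approximates the efficiency bound in general unless P = PSPACE.

It remains open to remove the factor $T$ between parts 2 and 3 of Theorem 3, and to extend Theorem 2 to policies that depend on feature values.

## 9 Conclusion

We proved that the efficient influence function for AFAPE has no general closed form in terms of regressions. For two tests, we found the best approximation at every depth. For a single final test in a long sequence, the semi-offline DRL estimator already has the asymptotically best guarantee among all formulas of subexponential depth.

## Appendix A. Proof of Theorem 1

Define

$$x_0=\sqrt{\frac{s_1s_2}{q_1q_2}}=\cosh\beta,\qquad x_1=\sqrt{\frac{s_2}{q_2}}=\cosh\alpha.$$

Then $x_0>x_1>1$, $\ x_0^2-x_1^2=\sigma s_2/(q_1q_2)$, and $\tanh\tau=\tanh\alpha/\tanh\beta$.

**Step 1: A scalar problem.** Let $u,v$ be unit vectors with inner product $x$. Suppose that the target is $u$ and that the outputs on patterns $\{1\}$ and $\{2\}$ are $au$ and $bv$. Validity determines the complete-case output, and the variance is

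$$W(x)=q_1a^2+q_2b^2+\frac{(1-q_1a)^2-2xq_2b(1-q_1a)+q_2^2b^2}{\sigma}.$$

The conditions for optimality in $a$ and in $b$ are, respectively,

$$s_1a=1-q_2xb,\qquad s_2b=x(1-q_1a).\tag{1}$$

Solving both gives the minimum

$$W^*(x)=\frac{x_1^2-x^2}{q_1(x_0^2-x^2)}.$$

If one of the two conditions holds, completing the square in the remaining variable gives

$$\frac{W(x)}{W^*(x)}=1+\frac{x_0^2-x_1^2}{x_1^2-x^2}R(x)^2.\tag{2}$$

Under the first and second condition, respectively,

$$R(x)=\frac{x-(q_1q_2/\sigma)(x_0^2-x^2)b}{x_0},\qquad R(x)=\frac{x^2-x_1^2+q_1(x_0^2-x^2)a}{x_0^2-x_1^2}.\tag{3}$$

Now let $a$ be an even polynomial and $b$ an odd polynomial in $x$, both of degree at most $D$. If $D$ is even, replace $a$ using the first condition in (1). If $D$ is odd, replace $b$ using the second. The replacement respects the degree and parity constraints, and it does not increase $W$ at any $x$.

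By (3), the resulting $R$ ranges over exactly the polynomials of degree at most $D+1$ that have the parity of $D+1$ and satisfy $R(x_0)=1$.

**Step 2: The extremal polynomial.** Define

$$\Psi(\cos\theta)=\operatorname{Re}\big[e^{iD\theta}(\sinh\alpha\cos\theta+i\cosh\alpha\sin\theta)\big].$$

This is a polynomial with the degree and parity of $D+1$. The complex number in brackets has modulus $w(\cos\theta)$, where $w(x)=\sqrt{x_1^2-x^2}$. Its argument increases from $0$ to $(D+1)\pi$ on $[0,\pi]$.

Hence $|\Psi|\le w$ on $[-1,1]$, and there are points $1=y_0>\dots>y_{D+1}=-1$ with $\Psi(y_k)=(-1)^kw(y_k)$. Moreover,

$$\begin{aligned}\Psi(x_0)&=\sinh\alpha\cosh\beta\cosh D\beta+\cosh\alpha\sinh\beta\sinh D\beta\\&=\sqrt{x_0^2-x_1^2}\,\sinh(\tau+D\beta).\end{aligned}\tag{4}$$

The choice $R=\Psi/\Psi(x_0)$ in (2) therefore gives

$$W\le\coth^2(\tau+D\beta)\,W^*\quad\text{on }[-1,1].\tag{5}$$

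**Step 3: Achievability for every law.** Let $f_0=\mathbb E[f\mid X_0]$ and $\tilde f=f-f_0$. Let $E_i$ denote regression on $(X_0,X_i)$. On functions of $(X_0,X_1)$, the operator $N=E_1E_2$ is self-adjoint with spectrum in $[0,1]$. Let $\nu$ be the spectral measure of $\sqrt N$ at $\tilde f$.

For $a(x)=\tilde a(x^2)$ and $b(x)=x\tilde b(x^2)$, put

$$\mathbf a=\tilde a(N)\tilde f,\qquad\mathbf b=E_2\tilde b(N)\tilde f,\qquad\mathbf g=\frac{\tilde f-q_1\mathbf a-q_2\mathbf b}{\sigma}.$$

On the patterns $\emptyset,\{1\},\{2\},\{1,2\}$, let $h-f_0$ equal $0,\mathbf a,\mathbf b,\mathbf g$, respectively. This $h$ is valid. Expanding the squares gives

$$\operatorname{Var}h=\operatorname{Var}f_0+\int W\,d\nu.$$

For the polynomials determined by $R=\Psi/\Psi(x_0)$, it has depth at most $D$.

Now apply the same construction to the bounded rational functions that solve both equations in (1). Those equations give $E_1\mathbf g=\mathbf a$ and $E_2\mathbf g=\mathbf b$. Also, $\mathbb E[\mathbf g\mid X_0]=0$. The resulting function equals $\mathbb E[f_0+\mathbf g\mid O]$, so Lemma 1 yields

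$$V^*=\operatorname{Var}f_0+\int W^*d\nu.$$

By (5), $e_D\ge\tanh^2(\tau+D\beta)$.

**Step 4: The matching bound.** Put $z_k=(1-\epsilon)y_k$, and let $\ell_k$ be the Lagrange polynomials for these $D+2$ points. Define

$$C_\epsilon=\sum_k|\ell_k(x_0)|w(z_k),\qquad\lambda_k=\frac{|\ell_k(x_0)|w(z_k)}{C_\epsilon}.$$

Every $R$ from Step 1 satisfies $1=\sum_k\ell_k(x_0)R(z_k)$. By Cauchy–Schwarz,

$$\sum_k\lambda_k\frac{R(z_k)^2}{w(z_k)^2}\ge C_\epsilon^{-2}.\tag{6}$$

The sign of $\ell_k(x_0)$ is $(-1)^k$. Interpolating $\Psi$ thus shows that $C_\epsilon\to\Psi(x_0)$ as $\epsilon\to0$.

Take independent pairs $(u_k,v_k)$ of standard Gaussian variables with correlations $z_k$. Set

$$X_1=(u_k)_k,\qquad X_2=(v_k)_k,\qquad f=\sum_k\sqrt{\nu_k}\,u_k,\qquad\nu_k=\frac{\lambda_k}{W^*(z_k)}.$$

Optimizing each pair separately gives $V^*(f)\le\sum_k\nu_kW^*(z_k)=1$.

Each change of projection between the two tests multiplies the $k$th coefficient by $z_k$. Also, $H_{\{1\}}\cap H_{\{2\}}=\{0\}$. Hence the elements of $L_D\cap H_{\{1\}}$ and $L_D\cap H_{\{2\}}$ have the forms

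$$\sum_k\sqrt{\nu_k}\,a(z_k)u_k\qquad\text{and}\qquad\sum_k\sqrt{\nu_k}\,b(z_k)v_k,$$

with $a$ even, $b$ odd, and both of degree at most $D$. Step 1 and (6) give $V_D\ge1+(x_0^2-x_1^2)/C_\epsilon^2$. By (4), this tends to $\coth^2(\tau+D\beta)$. Lemma 2 completes the proof. ∎

## Appendix B. Proof of Theorem 2

**Crossing excludes a closed form.** Suppose that two tests cross. Make all other variables constant, and let the agent order only the first test of the pair. Given any formula, average its outputs over patterns that have the same intersection with the pair. This preserves validity, and it increases neither depth nor variance. Theorem 1 gives an instance on which the formula is not efficient.

**Without crossing, depth one suffices.** Discard tests that are never acquired. The events $\{j\in A\}$ are pairwise nested or disjoint, up to null sets. Merge tests with equal events into blocks, and order the blocks by reverse inclusion of their events. They form a tree whose root contains the always observed variables. Every pattern is a path from the root.

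Write $f=\sum_Sf_S$ with $f_S=\mu(S\mid X)c_S$. By Assumption 1, each relevant $S$ lies on a path from the root. Let $v(S)$ be its deepest block. Define

$$\Delta_w=\sum_{S:\,w\preceq v(S)}\big(\mathbb E[f_S\mid X_{\preceq w}]-\mathbb E[f_S\mid X_{\prec w}]\big),\qquad h=J+\sum_w\frac{\mathbb I(w\text{ observed})}{p_w}\Delta_w,$$

where $p_w$ is the probability that $w$ is observed. Telescoping gives $\sum_w\Delta_w=f-J$. Thus $h$ is valid and has depth at most one.

Let $\tilde P$ generate each block from its $P$-conditional law given its ancestors, independently across branches. The laws $P$ and $\tilde P$ agree on every path from the root. Full support implies $\tilde P\ll P$.

Put $g=\sum_w\Delta_w/p_w$. If $w$ is not in the pattern $A$, neither are its descendants, so $\mathbb E_{\tilde P}[\Delta_w\mid X_A]=0$. Hence $h_A-J=\mathbb E_{\tilde P}[g\mid X_A]$.

If $h+k$ is also valid, then $\sum_A\pi(A)k_A=0$ almost surely under $P$, and therefore under $\tilde P$. Consequently,

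$$\mathbb E[(h-J)k]=\mathbb E_{\tilde P}\Big[g\sum_A\pi(A)k_A\Big]=0.$$

It follows that $h$ has minimum variance. ∎

## Appendix C. Proof of Theorem 3, Part 2

By part 1, it suffices to bound $e_D$ from above. In our construction, the cost is nearly a sum of the earlier tests. Exploiting this relation requires a correction on complete cases. The correction is cheap for one component of the cost and expensive for the others, and a shallow formula cannot separate them.

Put $r=T-1$ and $\sigma=p2^{-r}$. Define

$$K=17r(D+1),\qquad\epsilon=K\sqrt\sigma.$$

The assumption on $D$ gives $\epsilon\to0$.

**Step 1: One component.** Let $Z_1,\dots,Z_r\sim N(0,1/r)$ and $\xi\sim N(0,1)$ be independent. Write $Z_B=\sum_{i\in B}Z_i$ and $Z=\sum_{i\le r}Z_i$. For $y\ne0$, let the first $r$ tests be the $Z_i$ and let the last be

$$U(y)=Z+y\xi.$$

Work in the fixed space spanned by $Z_1,\dots,Z_r,\xi$. Projection onto a set $B$ of early tests does not depend on $y$. If $k=r-|B|\ge1$, including the last test adds the rank-one projection

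$$F\longmapsto\frac{\langle F,\,Z-Z_B+y\xi\rangle}{k/r+y^2}\,(Z-Z_B+y\xi).\tag{7}$$

Projection onto all tests is the identity.

Let $\mathcal F$ be the span of the vector-valued functions of $y$ obtained by applying at most $D$ of these projections to $U(y)$. Let $\mathcal G$ be the finite-dimensional space of functions

$$G(y)=\frac{\langle F(y),\xi\rangle}{1+y^2},\qquad F\in\mathcal F.$$

Each $G$ is a real rational function that is bounded at infinity. Its poles lie at $\pm ia_k$, where $a_k=\sqrt{k/r}$ and $1\le k\le r$, and they have order at most $D+1$. At $y=0$, all the projection matrices above preserve the span of the $Z_i$. Thus $G(0)=0$.

**Step 2: Functions in $\mathcal G$ vary slowly.** Let $M=\sup_{y\in\mathbb R}|G(y)|$. The function

$$G(y)\prod_{k=1}^r\Big(\frac{y-ia_k}{y+ia_k}\Big)^{D+1}$$

is bounded and analytic in the upper half-plane. By the maximum principle, its modulus there is at most $M$.

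Put $\rho=1/(6r(D+1))$, so that $\rho\le a_1/2$. We use $\sum_k1/a_k\le2r$ and $\log\frac{1+t}{1-t}\le3t$ for $0\le t\le1/2$. For complex $|y|\le\rho$, these give

$$|G(y)|\le M\prod_k\Big(\frac{a_k+\rho}{a_k-\rho}\Big)^{D+1}\le eM,$$

where the lower half of the disc follows by conjugation.

Fix $y_0=\min\{\rho,\sqrt\sigma/r\}$. Since $G(0)=0$, Schwarz's lemma gives $|G(y_0)/y_0|\le KM$.

By separation, the functional $G\mapsto G(y_0)/y_0$ lies in $K$ times the closed absolutely convex hull of evaluations at nonzero real points. These evaluations span the dual of $\mathcal G$. The closed hull is therefore contained in twice the hull itself. Hence there are finitely many nonzero points $y_j$, $j\ge1$, and nonzero coefficients $\gamma_j$ such that

$$\frac{G(y_0)}{y_0}=\sum_{j\ge1}\gamma_jG(y_j)\quad\text{for all }G\in\mathcal G,\qquad\sum_{j\ge1}|\gamma_j|\le2K.$$

Put $\lambda_j=|\gamma_j|/(2K)$. Then $\sum_j\lambda_j\le1$, and Cauchy–Schwarz gives

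$$\Big|\frac{G(y_0)}{y_0}\Big|\le2K\Big(\sum_{j\ge1}\lambda_jG(y_j)^2\Big)^{1/2}.\tag{8}$$

**Step 3: The instance.** Take an independent copy of Step 1 for each $y_j$, including $j=0$. Each test reveals its coordinate in every copy. Set

$$f=\sum_{j\ge0}\sqrt{\nu_j}\,U^{(j)}(y_j),\qquad\nu_0=1,\qquad\nu_j=\frac{\epsilon\lambda_j}{(1+y_j^2)^2}\quad(j\ge1).$$

The law is nondegenerate Gaussian, and $f$ is a linear function of the last test.

**Step 4: The efficiency bound.** Let $\kappa=2/(1+p)$ and $B=A\setminus\{T\}$. For component zero, use

$$\kappa\big[\mathbb I(T\in A)U+\mathbb I(T\notin A)Z_B\big]+\frac{\mathbb I(A=\mathcal N)}{\sigma}\,\frac{1-p}{1+p}\,(U-Z).$$

Since $\mathbb E[Z_B\mid X]=Z/2$, this has conditional mean $U$. The first term has variance $\kappa+\kappa^2py_0^2$. The second has norm at most $y_0/\sqrt\sigma\le1/r$.

Use inverse probability weighting for the other components. They contribute variance $\sum_{j\ge1}\nu_j(1+y_j^2)/p\le\epsilon/p$. Thus

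$$V^*(f)\le\frac2{1+p}+o(1).\tag{9}$$

**Step 5: The complete-case coefficient is small.** Consider a feasible family in the definition of $V_D$, with objective value $\mathcal W$. Projections act on each component separately. For each pattern $A$, there is therefore one $F_A\in\mathcal F$ such that the output has $j$th component $\sqrt{\nu_j}F_A(y_j)$ for all $j$.

Write $F_{\mathcal N}(y_0)=z+c(U-Z)$, with $z$ in the span of the $Z_i$. Let $G\in\mathcal G$ correspond to $F_{\mathcal N}$. Then $c=(1+y_0^2)G(y_0)/y_0$. The complete cases alone give

$$\mathcal W\ge\sigma\epsilon\sum_{j\ge1}\lambda_jG(y_j)^2.$$

Combining this with (8), we obtain

$$\sigma|c|\le4K\sqrt{\sigma\mathcal W/\epsilon}=4\sqrt{\epsilon\mathcal W}.\tag{10}$$

**Step 6: A small coefficient forces the DRL variance.** Put $\delta=(1-p)/(2p)$. On component zero, define a linear functional by $\ell(Z_i)=1/r$ and $\ell(U)=1+\delta$. Validity gives

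$$1+\delta=\sum_A\pi(A)\,\ell(F_A(y_0)).\tag{11}$$

With $B=A\setminus\{T\}$ and $k=r-|B|$, there are three cases:

- If $T\notin A$, the squared norm of $\ell$ on the observed span is $|B|/r$.
- If $T\in A$ and $k\ge1$, the additional orthogonal direction is $U-Z_B$. The squared norm is at most $|B|/r+(\delta+k/r)^2r/k$.
- If $A=\mathcal N$, then $|\ell(F_A(y_0))|\le\|F_A(y_0)\|+\delta|c|$.

Apply Cauchy–Schwarz to (11) and use (10). This gives

$$1+\delta\le\sqrt{\mathcal W}\,\big(\sqrt I+4\delta\sqrt\epsilon\big),\qquad I=\frac12+p\,\mathbb E\Big[\Big(\delta+\frac kr\Big)^2\frac rk;\ k\ge1\Big],$$

where $k$ is binomial with parameters $r$ and $1/2$.

For $k\ge1$, we have $1/k\le1/(k+1)+3/((k+1)(k+2))$. Hence $\mathbb E[r/k;\,k\ge1]\le2+12/r$, and

$$I\le\frac12+2p\Big(\delta+\frac12\Big)^2+\frac{12p\delta^2}{r}=1+\delta+o(1).$$

It follows that $V_D\ge1+\delta-o(1)=(1+p)/(2p)-o(1)$. Together with (9) and Lemma 2, this yields $e_D\le4p/(1+p)^2+o(1)$. ∎

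## Appendix D. Proof of Theorem 4

We use the following form of the theorem of Cai and Furst [12]. For every language in PSPACE, each input $z$ determines permutations $g_0,\dots,g_{N-1}$ of $\{1,\dots,5\}$. Here $N=2^n$, with $n$ polynomial in $|z|$, and $g_i$ is computable from $(z,i)$ in polynomial time. The ordered product is a 5-cycle if $z$ is in the language and is the identity otherwise.

**The instance.** Put $k=4n+80$ and $M=2^kN$. Let $g_i$ be the identity for $N\le i<M$. On $\mathbb Z_M\times\{1,\dots,5\}$, define the permutation

$$\Gamma(i,a)=(i+1,g_i(a)).$$

Draw $U$ uniformly, and let $U'$ equal $U$ or $\Gamma U$ by a fair coin. The cost is $f(U)=\mathbb I(a=1)$ for $U=(i,a)$. Thus $J=1/5$ and $v=\operatorname{Var}f=4/25$.

Encode $U$ as a bit string, and split it into $b_1=4k+2n$ uniformly random strings whose bitwise sum modulo two is $U$. Independently, split $U'$ into $b_2=3k+2n$ strings. These strings are the tests, with the shares of $U$ first. An incomplete set of shares carries no information about the shared value. The sampler uses fair bits and one uniform element of $\{1,\dots,5\}$.

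The agent orders the shares of $U$. We have $T=b_1+b_2=8k-80$. A record reveals $U$ and $U'$ independently, with probabilities

$$s_1=2^{-k}s_2,\qquad s_2=2^{-k}M^{-2}.$$

Every regression of $f$ equals $f(U)$, or $\frac12(f(U')+f(\Gamma^{-1}U'))$, or $1/5$. All are computable in polynomial time.

The $Q$-functions equal $J$ through step $b_1$, and the later DRL corrections cancel. Hence

$$h_{DRL}=J+\frac{\mathbb I(U\text{ revealed})}{s_1}(f-J),\qquad\operatorname{Var}h_{DRL}=\frac v{s_1}.$$

**Case 1: The product is the identity.** Let $\phi$ indicate the cycle of $\Gamma$ through $(0,1)$. Then $\phi(U)=\phi(U')$. Moreover, $f(i,a)=\phi(i,a)$ whenever $i\ge N$, so $\mathbb E(f-\phi)^2\le2^{-k}$. The function

$$\frac{\mathbb I(U'\text{ revealed})}{s_2}\,\phi(U')+\frac{\mathbb I(U\text{ revealed})}{s_1}\,(f-\phi)(U)$$

is valid. Each term has second moment at most $2^{-k}/s_1$. Thus $V^*\le4\cdot2^{-k}/s_1$, and DRL has efficiency at most $25\cdot2^{-k}$.

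**Case 2: The product is a 5-cycle.** Now $\Gamma$ is a single cycle of length $5M$, on which $f-J$ sums to zero. Partial summation gives a function $F$ with

$$F(u)-F(\Gamma u)=2(f(u)-J),\qquad|F|\le10M.$$

Define $g=F(U')$ if $U'=U$, and $g=-F(U')$ otherwise. Then $\mathbb E[g\mid U']=0$ and $\mathbb E[g\mid U]=f-J$. Therefore

$$\operatorname{Cov}(f,g)=v,\qquad\operatorname{Var}(\mathbb E[g\mid O])\le s_1v+100s_1s_2M^2.$$

By Lemma 1, DRL has efficiency at least $1/(1+625\cdot2^{-k})$.

Since $k=T/8+10$, the two cases satisfy the stated bounds. ∎
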